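# Earth Mover's Privacy with Locally Optimal Error on Every Document, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a particular document's meaning must be lost when it is released under Earth Mover's privacy. For bags-of-words of a fixed public length over any finite metric vocabulary, we construct one mechanism that is locally optimal on all documents at once, up to absolute constant factors in the privacy parameter and the expected error. Specifically, if some private mechanism has an error guarantee that varies sufficiently slowly with the document, then ours meets that guarantee, up to these factors, without knowing it. The constants are large, but they do not depend on the vocabulary, its dimension, the length or the privacy level. With exact real arithmetic, the running time is polynomial in the length, the vocabulary size, the largest per-word privacy loss and the logarithm of the inverse of the smallest. The mechanism privately chooses a dictionary whose resolution adapts to the document, and then samples a whole bag over that dictionary.

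## 1 Introduction

A text published anonymously can still betray its author through its choice of words. Fernandes, Dras and McIver [12] proposed a defence with a formal guarantee. They treat the text as a bag of $N$ words, and require two bags to produce similar output distributions whenever they are close in the Earth Mover's distance $E$. Their mechanism perturbs each word independently, and the same distance measures how much meaning it destroys. This leaves open how much *has* to be destroyed.

A worst-case answer is of limited use, because the cost of privacy depends on the document. Words that are often repeated, or that have few near-synonyms, can be released more accurately than others. Yet a mechanism cannot simply tune itself to its input, since the tuning would leak information. We therefore pose the following problem.

> Find one efficient mechanism which, on every document, is nearly as accurate as the best private mechanism designed for that document and those near it.

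The nearby documents must be included, since a mechanism that always outputs the same bag is perfectly private and is exact on that bag.

We solve this problem for bags of a fixed public length $N$ over any finite metric vocabulary. For an absolute constant $C$ and every $\epsilon>0$, our mechanism $K$ has the following properties.

**Privacy:** $K$ satisfies $C\epsilon NE$-privacy.

**Utility:** Suppose that some $\epsilon NE$-private mechanism has expected Earth Mover's error at most $G(b)$ on each bag $b$, where $|G(b)-G(b')|\le10^{-6}E(b,b')$. Then $K$ has expected error at most $C\,G(b)$ on each bag $b$. The mechanism $K$ does not depend on $G$.

**Efficiency:** With exact real arithmetic, $K$ runs in time polynomial in $N$, the vocabulary size, $\epsilon\,d_{\max}$ and $\log(1+1/(\epsilon d_{\min}))$. Here $d_{\max}$ and $d_{\min}$ are the extreme distances between distinct words.

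Taking $G$ constant gives worst-case optimality. The closest earlier result [6] treats only the worst case and does not consider computation. For ordinary differential privacy, instance-optimal estimation in this distance is known up to polylogarithmic factors [11]. Our guarantee has no logarithmic factors and needs no assumption on the geometry. Our value of $C$ is very large, so the result is a theoretical one.

In §2 we define local optimality. In §3 we assign a *difficulty* to each document and prove that it is a local lower bound for all mechanisms. In §4 we choose a dictionary privately, and in §5 we release a bag over it. In §6 we combine the two steps. The longer proofs are given in full in Appendix A.

We write $d(x,A)$ for the distance from a point to the nearest element of a set or bag, and $x_+=\max(x,0)$. The notation $\lesssim$ hides only absolute constants.

## 2 Documents, Privacy and Local Optimality

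Let the vocabulary $(S,d)$ be a finite metric space with at least two points. For example, it may be a set of word embeddings in which words with equal vectors have been identified.

**Definition 1.** A *document* is a bag $b=\langle b_1,\dots,b_N\rangle$ over $S$. For any non-empty bag $c$ we put $T(b,c):=N\cdot E(b,c)$, where $E$ is the Earth Mover's distance between the normalised word frequencies.

When $c$ is also a document, $T(b,c)$ is the least cost of a perfect matching between $b$ and $c$ [12]. For $h:S\to\mathbb R$ we write $h(c)$ for $N$ times the mean of $h$ over $c$. If $h$ is 1-Lipschitz then $|h(b)-h(c)|\le T(b,c)$.

**Definition 2.** (Earth Mover's privacy) A mechanism $M$ maps documents to random non-empty bags. It is *$\epsilon$-private* if, for all documents $b,b'$ and all sets $Z$,
$$M(b)(Z)\le e^{\epsilon T(b,b')}M(b')(Z).$$
Its *error* on $b$ is $\mathrm{err}_M(b):=\mathbb E\,T(b,M(b))$.

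This is the $\epsilon NE$-privacy of [12]. Dividing errors by $N$ expresses them in the distance $E$.

**Definition 3.** (Local risk) With $\lambda:=10^{-6}$, let
$$L_\epsilon(b):=\inf_{M\ \epsilon\text{-private}}\ \max_{b'}\ \big(\mathrm{err}_M(b')-\lambda T(b,b')\big).$$

The mechanism in this definition may be designed with knowledge of $b$, and it is excused larger errors on documents further from $b$. If an $\epsilon$-private mechanism has error at most $G$, and $G$ is $\lambda$-Lipschitz for $T$, then $L_\epsilon\le G$. Our goal is therefore a single mechanism with error $O(L_\epsilon(b))$ on every $b$.

The problem is invariant under rescaling $d$. **In §§3–5 and the appendix we rescale so that $\epsilon=1/516$.**

## 3 The Difficulty of a Document

Privacy forces an error wherever the vocabulary offers close alternatives and the document has words nearby. In this section we count those opportunities.

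### 3.1 Sites

Let $s_0$ be the largest power of two at most $\min(1,d_{\min}/2)$, and let $s_1$ be the smallest power of two above $\max(1,d_{\max})$. A *scale* is a power of two $s\ge s_0$. Fix a word $z_0$ and put $S_s=\{z_0\}$ for $s\ge s_1$. For smaller $s$, extend $S_{2s}$ to a maximal set $S_s$ whose pairwise distances are at least $s$. Then $d(x,S_s)<s$ for every word $x$.

A point of $S_s$ is *crowded at scale $s$* if another point of $S_s$ lies within $16s$ of it. We fix one such point as its *partner*. The other points of $S_s$ are *isolated*. A *site* is a pair $g=(z,s)$ with $z$ crowded at scale $s$.

**Definition 4.** (Difficulty) Give each word of $b$ one unit of supply, and visit the sites in order of decreasing scale. Site $(z,s)$ draws on the remaining supply of the words within $500s$ of $z$. It stops when those words are exhausted, or when it holds $e^{-s}/s$ units, in which case it is *full*. Ties are broken by any fixed rule.

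Let $a_{ig}$ be the amount that $g=(z,s)$ draws from word $i$, and let $m_g=\sum_i a_{ig}$. The *value* of $g$ is $s\,m_g$. The *difficulty* $R(b)$ is the total value of all sites.

The following lemma is our only means of bounding quantities by $R(b)$.

**Lemma 1.** *For each scale $s$ take a family of pairs $(U,\omega)$, where $U$ is a set of crowded points of $S_s$ and $\omega$ assigns non-negative weights to the words of $b$. Suppose that, at each scale:*

- *each point lies in at most two sets $U$;*
- *each word has total weight at most 1;*
- *if $\omega(i)>0$ then $b_i$ is within $500s$ of every point of $U$.*

*Then*
$$\sum_s\sum_{(U,\omega)}\min\Big(s\sum_i\omega(i),\ |U|e^{-s}\Big)\le4R(b).$$

*Proof.* If all the sites $(z,s)$ with $z\in U$ are full, their values sum to $|U|e^{-s}$. Such pairs contribute at most $2R(b)$.

Otherwise every word with $\omega(i)>0$ gave all its supply to sites of scale at least $s$. Its contribution $R_i$ to $R(b)$ is then at least $s$. These pairs contribute at most $\sum_i\sum_{s\le R_i}s\le2R(b)$. ∎

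### 3.2 A lower bound for all mechanisms

Call a family of sites *separated* if $d(z,y)\ge(s+v)/20$ for any two distinct members $(z,s)$ and $(y,v)$.

**Lemma 2.** *Some separated family of sites has total value at least $R(b)/16$.*

The proof is in App. A.1. Errors at separated sites add up, which gives the next result.

**Theorem 1.** *For every document $b$ there are a number $V\in[R(b)/16,R(b)]$ and a random document $B$ such that*
$$\mathbb E\,T(b,B)\le129V\qquad\text{and}\qquad\mathbb E\,\mathrm{err}_M(B)\ge V/6000$$
*for every $\epsilon$-private $M$. Consequently $R(b)\le10^6L_\epsilon(b)$.*

*Proof.* Take the family of Lem. 2, discard its empty sites, and let $V$ be its value. For $g=(z,s)$ in the family put $h_g(x)=(s/20-d(x,z))_+$. By separation, $\sum_g\pm h_g$ is 1-Lipschitz for every choice of signs. Hence
$$\mathrm{err}_M(b')\ge\sum_g\ell_g(b'),\qquad\text{where }\ \ell_g(b'):=\mathbb E\,|h_g(M(b'))-h_g(b')|.\tag{1}$$

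Moving a word with $h_g\le s/40$ to $z$ raises $h_g$ by at least $s/40$. Moving any other word to the partner of $z$ lowers $h_g$ by at least $s/40$. One of these two classes supplies at least half of $m_g$. Set $a_{ig}=0$ outside that class, and call its destination the *target* of $g$. Each move to the target costs at most $516s$.

Let each word $i$ independently join site $g$ with probability $a_{ig}/2$, and join no site with the remaining probability, which is at least $1/2$. Let $X_g$ be the set of words joining $g$. Make each site *active* independently with probability $1/2$. Form $B$ by moving the words of every active site to its target. Then $\mathbb E\,T(b,B)\le516V/4=129V$.

Fix $g$, and let $B_g$ be $B$ with the words of $X_g$ left unmoved. We have $\epsilon T(B,B_g)\le s|X_g|$. When $g$ is active, the triangle inequality and privacy therefore give
$$s|X_g|/40\le\ell_g(B)+e^{s|X_g|}\ell_g(B_g).\tag{2}$$

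Let $\mathcal E$ be the event that $g$ is active and $1\le|X_g|<m_g+1$. Given that word $i$ joins $g$, the number of other words joining has mean at most $m_g/2$. It is therefore below $m_g$ with probability at least $1/2$. It follows that $\mathbb E[|X_g|\,1_{\mathcal E}]\ge m_g/16$.

We now bound the expectation over $\mathcal E$ of the last term of (2).

- Suppose $s<1$. Then $s|X_g|\le2$ on $\mathcal E$. Deactivating $g$ turns $B$ into $B_g$ and preserves probability. So the expectation is at most $e^2\,\mathbb E\,\ell_g(B)$.
- Suppose $s\ge1$. Then $m_g\le e^{-s}$, and $\mathcal E$ forces $X_g=\{i\}$ for some $i$. Changing that word's choice to "no site" turns $B$ into $B_g$ and multiplies the probability by at least $1/a_{ig}$. For fixed $i$ this change is injective. So the expectation is at most $e^s\sum_ia_{ig}\,\mathbb E\,\ell_g(B)\le\mathbb E\,\ell_g(B)$.

In both cases $(1+e^2)\,\mathbb E\,\ell_g(B)\ge s\,m_g/640$. Summing with (1) gives the bound on the error. Finally $L_\epsilon(b)\ge(1/6000-129\lambda)V\ge10^{-6}R(b)$. ∎

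## 4 Choosing a Dictionary Privately

We want a set $Y\subseteq S$ that is fine where the document is dense and coarse elsewhere. Testing candidate words one at a time would be too expensive, since one input word may influence arbitrarily many tests. We test them in blocks, arranged so that many blocks can meet only if each is much larger still.

**Lemma 3.** *For every scale $s$ one can compute in polynomial time a partition of $S_s$ into blocks $P$, and sets $U_P$ with $P\subseteq U_P\subseteq S_s$ and sizes $k_P=|U_P|$, such that:*

1. *Each $U_P$ has diameter at most $448s$, and each point lies in at most two of these sets.*
2. *Either $U_P=P$ is a single isolated point, or all points of $U_P$ are crowded.*
3. *If a subset of $S_s$ of diameter at most $16s$ meets $D$ blocks, then each of them has $k_P\ge D^2$.*

*Proof.* Join two points of $S_s$ when they are within $16s$, and let $H_r(z)$ be the set of points within $r$ edges of $z$.

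Scan the points in decreasing order of $|H_1(z)|$. Keep $z$ if $H_1(z)$ is disjoint from the corresponding sets of the points already kept. This maps each $z$ to a kept point $z'$ within 2 edges, with $|H_1(z')|\ge|H_1(z)|$. Repeat the procedure on the kept points, using $H_6$. This maps each $z'$ to a twice-kept point $z''$ within 12 edges, with $|H_6(z'')|\ge|H_6(z')|$.

The blocks are the fibres of $z\mapsto z''$, and $U_P=P\cup H_6(z'')\subseteq H_{14}(z'')$. Properties 1 and 2 follow.

For property 3, choose one point $y$ of the subset in each of the $D$ blocks. These points are mutually adjacent, and their images $y'$ are distinct. The $D$ sets $H_1(y')$ are thus disjoint, and each has size at least $D$. For each chosen point $z$ they all lie in $H_6(z')$. Hence $|H_6(z'')|\ge D^2$. ∎

For a block $P$ at scale $s$ define
$$t_P(x)=\Big(2-\frac{d(x,P)}s\Big)_+,\qquad p_P(x)=\frac{t_P(x)^2}{\max\big(1,\sum_Qt_Q(x)^2\big)},$$
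where $Q$ ranges over the blocks of that scale. We say that $P$ *touches* $x$ if $t_P(x)>0$. For $x\in S$ the shares $p_P(x)$ sum to 1 at each scale. The *weight* and *threshold* of $P$ are
$$W_P=s\sum_ip_P(b_i),\qquad\tau_P=k_Pe^{-s}.$$
Call $P$ *free* if $s\ge1$ and $k_P\le e^{16s}$. Put $q_P=1$ if $P$ is free, and $q_P=1/(8k_P^2)$ otherwise.

**Algorithm 1: Private dictionary**

*Require:* a document $b$.

1. For every block $P$ at every scale $s<s_1$, toss two independent coins. The *data coin* succeeds with probability $\theta_P/(1+\theta_P)$, where $\theta_P=(W_P/\tau_P)^{32}$. The *luck coin* succeeds with probability $q_P$. The block *passes* if either coin succeeds.
2. Set $Y_{s_1}=\{z_0\}$.
3. For $s=s_1/2,\dots,s_0$, let $Y_s$ consist of the points of $S_s$ that lie in passing blocks and are within $6s$ of $Y_{2s}$.
4. Return $Y=\bigcup_sY_s$.

At scales $s\ge s_1$ the only block is free. In the analysis we may therefore regard the algorithm as running at all scales.

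**Theorem 2.** *Algorithm 1 is $C_0$-private for an absolute constant $C_0$.*

*Proof.* (Sketch) The full proof is in App. A.2. Property 3 bounds the influence of one word at any single scale. A scale has substantial influence only if some nearby block has both size and weight of constant order. Since weights grow geometrically with the scale, this happens at only a few scales. ∎

### 4.1 Utility bounds

A good dictionary is close to the document. It also has few entries that are both near the document and easily confused with another entry. We measure these properties by
$$\Delta:=\sum_id(b_i,Y),\qquad\rho_y:=\max\big(d(y,Y\setminus\{y\}),\ d(y,b)\big)\quad(y\in Y),$$
with $\rho_y=\infty$ if $|Y|=1$.

**Theorem 3.** *The output of Algorithm 1 satisfies $\mathbb E\Delta\le40R(b)$. Moreover, for every power of two $u\ge1$,*
$$\mathbb E\,|\{y\in Y:\rho_y\le u\}|\le64e^{110u}R(b).$$

*Proof.* (Sketch) The full proof is in App. A.2. Lem. 1 pays for the blocks that fail and for the blocks whose data coins succeed. Entries admitted by luck alone are controlled by a branching process that is subcritical at scales below 1. ∎

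## 5 Earth Mover's Privacy for Bags over a Dictionary

Fix a non-empty $Y\subseteq S$ and put $\beta=6000$. On the bags of size $N$ over $Y$, each counted once, consider the exponential mechanism [17]
$$\pi_b(c)\ \propto\ e^{-\beta T(b,c)}.$$
By the triangle inequality it is $2\beta$-private. A union bound over the bags would give a weak estimate of its error. The next lemma instead charges each entry of $Y$ at most a constant.

**Lemma 4.** $\displaystyle\mathbb E_{c\sim\pi_b}T(b,c)\le3\Delta+\frac{40}\beta\sum_{y\in Y}e^{-\beta\rho_y/24}$.

*Proof.* The case $|Y|=1$ is immediate. Otherwise view bags as vectors of counts. Let $c^0$ be obtained by moving each word of $b$ to a nearest entry of $Y$, so that $T(b,c^0)=\Delta$. For a bag $c$ write $T=T(b,c)$ and $f=c-c^0$. Then
$$\sum_y|f_y|\,d(y,Y\setminus\{y\})\le2T(c^0,c)\le2(T+\Delta),\qquad\sum_y|f_y|\,d(y,b)\le T+\Delta.$$
Hence $\sum_y|f_y|\rho_y\le3(T+\Delta)$.

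Take an optimal integral flow from the negative part of $f$ to its positive part. We may take it to be a vertex of the transportation polytope, so that its support is a forest. Divide the flow on each edge by 4 and round down. Applying the reduced flow to $c^0$ gives a bag $c'$ with $T(c^0,c')\le(T+\Delta)/4$.

Put $r=f-4(c'-c^0)$. Then $|r_y|\le|f_y|$, the map $c\mapsto(c',r)$ is injective, and
$$\frac T2\ge T(b,c')+\frac1{12}\sum_y|r_y|\rho_y-\frac32\Delta.\tag{3}$$

Let $F=\{y:\beta\rho_y\le24\}$. The remainder on each edge is at most 3, and at most $|F|$ edges have both ends in $F$. All edges at a given vertex have the same orientation. Therefore
$$6|F|+\sum_{y\notin F}|r_y|-\sum_{y\in F}|r_y|\ge0.\tag{4}$$

Bound $e^{-\beta T/2}$ using (3), and multiply by the exponential of the left side of (4). Summing over all $c'$ and all $r\in\mathbb Z^Y$ gives
$$\mathbb E\,e^{\beta T/2}\le e^{3\beta\Delta/2}\Big(e^6\sum_{j\in\mathbb Z}e^{-|j|}\Big)^{|F|}\prod_{y\notin F}\sum_{j\in\mathbb Z}e^{-|j|\beta\rho_y/24}.$$
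The logarithm of the right side is at most
$$\tfrac32\beta\Delta+7|F|+4\sum_{y\notin F}e^{-\beta\rho_y/24}\le\tfrac32\beta\Delta+20\sum_ye^{-\beta\rho_y/24}.$$
Jensen's inequality completes the proof. ∎

There are exponentially many bags, but $\pi_b$ can be sampled by changing one word at a time. With probability $1/2$ the chain does nothing. Otherwise it picks $(y,y')\in Y^2$ uniformly and, if $y$ occurs in the current bag $c$, proposes the bag $c'$ in which one copy of $y$ is replaced by $y'$. It accepts with probability $\min(1,\pi_b(c')/\pi_b(c))$, which is computed by minimum-cost matching.

**Lemma 5.** *Let $0<\gamma\le1$. After a number of steps that is independent of $b$ and polynomial in $N$, $|S|$, $d_{\max}$ and $\log(2/\gamma)$, this chain is at each bag $c$ with probability between $e^{-\gamma}\pi_b(c)$ and $e^\gamma\pi_b(c)$, from any starting bag.*

App. A.3 derives this from known results on log-concave polynomials.

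## 6 Text Document Privacy

**Algorithm 2: Document mechanism $K$**

*Require:* a document $b$ and a parameter $\epsilon$.

1. Multiply all distances by $516\epsilon$.
2. Obtain a dictionary $Y$ from Algorithm 1.
3. Run the chain of Lem. 5 over $Y$, from $N$ copies of $z_0$, with $\gamma=\min(1,d_{\min})$.
4. Return the final bag.

**Theorem 4.** *There is an absolute constant $C$ such that, for every finite metric vocabulary, every $N$ and every $\epsilon>0$, Algorithm 2 is $C\epsilon$-private and satisfies*
$$\mathrm{err}_K(b)\le C\,L_\epsilon(b)\quad\text{for every document }b.$$
*With exact real arithmetic and biased coins, it runs in time polynomial in $N$, $|S|$, $\epsilon d_{\max}$ and $\log(1+1/(\epsilon d_{\min}))$.*

*Proof.* We work in the rescaled units. Distinct documents have $T(b,b')\ge\gamma$, so for fixed $Y$ the third step is $(2\beta+2)$-private. Composing with Thm. 2 proves privacy. The running time follows from Lem. 3 and Lem. 5, since the algorithm uses $O(\log(s_1/s_0))$ scales.

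For the error, group the entries with $\rho_y>1$ according to the power of two $u$ with $u/2<\rho_y\le u$. We calculate:
$$\begin{array}{cll}
&\mathrm{err}_K(b)\\
\lesssim&\mathbb E\Delta+\mathbb E\sum_ye^{-250\rho_y}&\text{“Lem. 4 and Lem. 5”}\\
\lesssim&R(b)\big(1+e^{110}+\sum_{u=2,4,\dots}e^{110u-125u}\big)\quad&\text{“Thm. 3”}\\
\lesssim&R(b)&\text{“Convergent series”}\\
\lesssim&L_\epsilon(b).&\text{“Thm. 1”}
\end{array}$$
∎

To see what the theorem gives for word embeddings, we return to the distance $E$.

**Corollary 1.** *Let $S\subset\mathbb R^n$ carry the Euclidean metric. There is an absolute constant $C'$ such that, on any document with $k$ distinct words,*
$$\mathbb E\,E(b,K(b))\le\frac1\epsilon\min\Big(C'n,\ \frac{(C')^n\,k\log(2N)}N\Big).$$

*Proof.* The mechanism of [12] is $\epsilon$-private. It adds noise of mean length $n/\epsilon$ to each word and rounds to a nearest word, which at most doubles the displacement. Hence $L_\epsilon(b)\le2Nn/\epsilon$, giving the first bound.

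For the second, use $\mathrm{err}_K(b)\lesssim R(b)$ in rescaled units. Sites of scale at most $1/N$ have total value at most 1. At each larger scale, a volume comparison shows that at most $1001^nk$ sites are within $500s$ of the document. Each has value at most $e^{-s}$. Summing over the scales gives $R(b)\lesssim1001^nk\log(2N)$. ∎

The gain over a worst-case guarantee can be polynomial. Take $S=\{1/N,2/N,\dots,1\}$ and a fixed $\epsilon$, and let $b$ contain each word once. At a scale $s$ of order $N^{-1/2}$ there are of order $\sqrt N$ crowded net points, each nearest to of order $\sqrt N$ words. By Lem. 1 and Thm. 1, every private mechanism then has worst-case Earth Mover's error $\Omega(N^{-1/2})$. On documents with boundedly many distinct words, $K$ has error $O(\log N/N)$.

## 7 Related Work

*Earth Mover's Privacy.* Metric privacy is due to Chatzikokolakis et al. [9], and its Earth Mover's form to Fernandes, Dras and McIver [12]. Imola, Roy Chowdhury and Chaudhuri [15] develop an approximate version and amplify it by shuffling. Asghar et al. [2] analyse the poor behaviour of word-level Laplace noise in high dimension. To our knowledge, no earlier mechanism for this definition comes with a guarantee of optimality on each document.

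*Optimal Mechanisms.* Bordenabe, Chatzikokolakis and Palamidessi [7] compute optimal metric-private mechanisms by linear programming. For bags their program has exponential size. Boedihardjo, Strohmer and Vershynin [6] characterise the worst-case error on connected metric spaces by packing numbers, also up to constants in both privacy and error. They obtain explicit rates for measures on a cube. Their mechanism uses a net of the whole input space, whereas ours uses a privately chosen subset of the vocabulary.

*Instance Optimality.* Local minimax benchmarks for differential privacy were developed by Asi and Duchi [3]. The discount in Def. 3 is in the spirit of smooth sensitivity [19]. Feldman et al. [11] prove instance optimality for Wasserstein density estimation up to polylogarithmic factors. They use ordinary differential privacy and different neighbourhoods, so our theorem does not remove their factors. Error bounds that adapt to sparsity or intrinsic dimension, again under ordinary differential privacy, appear in [13, 14].

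*Techniques.* Top-down refinement with privacy loss independent of the depth was introduced in PrivTree [22], for nested cells and changes of one record. Here the cells overlap, and the loss must be proportional to arbitrarily small movements. Testing in blocks is borrowed from wavelet estimation [10], and Lem. 3 is a greedy clustering in the tradition of sparse partitions [4]. Thm. 1 adapts Assouad's method.

We claim no novelty for the sampler, which combines [1, 8, 16, 21] with an integral representation like Barvinok's [5]. General counting results for integer polymatroid bases appear in [20].

## 8 Conclusions

For documents of a fixed length over any finite metric vocabulary, one efficient mechanism meets every attainable, slowly varying error guarantee, up to constant factors in privacy and error. Its error on a document is controlled by an explicit greedy allocation, which also supplies the local lower bound.

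A mechanism with a rapidly varying guarantee can still do better on selected documents, and our constants are far from practical. Reducing them, hiding the length, and producing readable text from the released bag are natural next problems.

## Appendix A

### A.1 Proofs Omitted from §3

**Proof of Lem. 2.** A site that is not full exhausts all words within $500s$ of its centre. A site of smaller scale draws only on words within $250s$ of its own centre. Therefore:

> $(*)$ If $(z,s)$ is not full, then no non-empty site of smaller scale has its centre within $250s$ of $z$.

Centres at a common scale $s$ are at least $s$ apart. So by $(*)$, the non-empty sites that are not full form a separated family.

Call a full site $(z,s)$ a *leaf* if no full site of smaller scale has its centre within $s/10$ of $z$. The leaves also form a separated family. It suffices to show that they carry at least $1/15$ of the value of the full sites, since then one of the two families has value at least $R(b)/16$.

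Fix a scale $u$, and let $Z$ be the set of centres of leaves of scale at most $u$. Let $\mathcal N(r)$ be the least number of sets of diameter at most $r$ that partition $Z$. For $s\le u$, let $F_s$ consist of the centres of the full non-leaves of scale $s$, together with their partners. By $(*)$, these partners are also centres of full sites of scale $s$.

Descending repeatedly to a nearby full site of smaller scale, we find for each point of $F_s$ a representative in $Z$ at distance less than $s/10+s/20+\dots=s/5$. The representatives are more than $3s/5$ apart. They therefore lie in different parts of an optimal partition of diameter $s/2$.

The graph joining points of $F_s$ within $16s$ has no isolated vertex. It thus has a spanning forest of stars, each with at least two vertices. Merging the corresponding parts along each star gives sets of diameter at most $34s$. Hence
$$\mathcal N(64s)\le\mathcal N(s/2)-|F_s|/2.$$
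Summing over $s\le u$ and telescoping gives $\sum_s|F_s|\le14|Z|$.

So, for every $u$, the leaves make up at least $1/15$ of the full sites of scale at most $u$. The value $e^{-s}$ of a full site decreases with $s$, and summation by parts gives the same proportion of the value. ∎

### A.2 Proofs Omitted from §4

**Proof of Thm. 2.** The dictionary is a function of the pattern of passes and failures, and free blocks always pass. Fix a pattern for the remaining blocks. Such a block fails with probability $(1-q_P)/(1+\theta_P)$ and passes with probability $(q_P+\theta_P)/(1+\theta_P)$. The derivative in $W_P$ of the logarithm of either is at most, in absolute value,
$$\frac{32}{W_P}\cdot\frac{\theta_P}{q_P+\theta_P}\le32\psi_P,\qquad\text{where }\ \psi_P:=\min\Big(\frac1{W_P},\frac{W_P}{w_P^2}\Big),\quad w_P:=\tau_Pq_P^{1/32}.$$
A block that is not free has $e^{-s}\ge e^{-1}k_P^{-1/16}$. Thus $w_P\ge k_P^{7/8}/3$, and $\psi_P\le3k_P^{-7/8}$.

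Embed $S$ isometrically in $\ell_\infty^{|S|}$, where the formulas for $t_P$ and $p_P$ still make sense. Transform $b$ into $b'$ along an optimal matching, moving one word at a time along a segment at unit speed. This takes time $T(b,b')$. The log-probability of the pattern is Lipschitz in time, so it suffices to bound its derivative almost everywhere by a constant.

Let $x$ be the moving word. Suppose that $D$ blocks of scale $s$ touch $x$, and put $\Sigma=\max(1,\sum_Qt_Q(x)^2)$. We have $s|\dot t_Q|\le1$, $t_P\le\sqrt\Sigma$ and $\sum_Qt_Q\le\sqrt{D\Sigma}$. Hence
$$|\dot W_P|=s|\dot p_P|\le\frac{2t_P}\Sigma+\frac{2t_P^2\sum_Qt_Q}{\Sigma^2}\le4\sqrt D\,t_P.$$
By Lem. 3, each touching block has $D^{3/2}\le k_P^{3/4}$. So scale $s$ contributes at most $128J_s$ to the derivative, where
$$J_s:=\max_P\ k_P^{3/4}\,t_P(x)\,\psi_P\le6.$$
The maximum is over the touching blocks that are not free, and is zero if there are none.

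If $J_s\ge\eta>0$, the bounds on $\psi_P$ and $t_P\le2$ show that a maximising block satisfies
$$k_P\le(6/\eta)^8,\qquad t_P(x)\ge\eta/3,\qquad\eta\lesssim W_P\lesssim\eta^{-7}.\tag{5}$$

Let $P$ and $Q$ be such blocks at scales $s>v$. At least $W_Q/v$ words are touched by $Q$, and all of them are within $452v$ of $x$. If $452v>t_P(x)s/2$, then $s/v\lesssim1/\eta$. Otherwise each of these words has $t_P\ge\eta/6$. By Lem. 3, each is touched by at most $\sqrt{k_P}$ blocks of scale $s$, so it has
$$p_P\ge\frac{\eta^2}{144\sqrt{k_P}}\gtrsim\eta^6.$$
Then $W_P\gtrsim\eta^6(s/v)W_Q$, and (5) gives $s/v\lesssim\eta^{-14}$.

In either case, the number of scales with $J_s\ge\eta$ is $O(\log(12/\eta))$. Therefore
$$\sum_sJ_s=\int_0^6|\{s:J_s\ge\eta\}|\,d\eta\lesssim1.$$
∎

**Proof of Thm. 3.** We begin with three consequences of Lem. 1. First, taking $U=U_P$ and $\omega(i)=p_P(b_i)$ for the blocks of crowded points gives
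$$\sum_s\sum_{P\text{ crowded}}\min(W_P,\tau_P)\le4R(b).\tag{6}$$

Second, call $(z,\delta)$ an *exit* if $z$ is an isolated point of $S_{2\delta}$ and is crowded at scale $\delta$. Let $n_{z,\delta}$ be the number of words of $b$ at distance less than $2\delta$ from $z$. For fixed $\delta$ these sets of words are disjoint, so
$$\sum_{\text{exits}}\min(\delta\,n_{z,\delta},\ e^{-\delta})\le4R(b).\tag{7}$$

Third, fix a scale $u\ge1$ and assign each word to a nearest point of $S_u$. Then
$$\text{at most }4e^uR(b)\text{ crowded points receive a word.}\tag{8}$$

The *run* of an exit $(z,\delta)$ is the maximal sequence of consecutive scales $2\delta,4\delta,\dots$ at which $z$ is an isolated net point. Every isolated pair $(z,v)$ belongs to one run, unless $z$ is isolated at all scales up to $v$.

If $z$ is isolated at scale $v$ and $\{z\}$ touches a word $x$, then $z$ is the nearest point of $S_v$ to $x$. So $d(x,z)<v$ and $p_{\{z\}}(x)=1$. Repeating this down the scales gives
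$$W_{\{z\}}=v\,n_{z,\delta}\quad\text{at every scale }v\text{ in the run of }(z,\delta).\tag{9}$$
If there is no exit below $v$, the same repetition gives $x=z$.

*The bound on $\Delta$.* Say that a word $x$ *fails* at scale $s$ if no block touching it passes. If $x$ fails at no scale $\ge s$, then $d(x,Y_s)<2s$. This follows by induction, since a point within $2s$ of $x$ is within $6s$ of $Y_{2s}$. In particular, a word that never fails lies in $Y$.

Otherwise let $s$ be the largest scale at which $x$ fails, so that $d(x,Y_{2s})<4s$. The blocks touching $x$ at that scale are either all crowded or a single isolated point. Any block fails with probability at most $\min(1,\tau_P/W_P)$.

In the crowded case, the probability of failure at scale $s$ is at most $\sum_Pp_P(x)\min(1,\tau_P/W_P)$. Multiplying by $4s$ and summing over words and scales gives at most $16R(b)$, by (6).

In the isolated case, the block $\{z\}$ is not free, so $s<1$. The point of $Y_{2s}$ within $4s$ of $x$ is within $6s$ of $z$, so it equals $z$. Thus $z\in Y$. Either $x=z$, or $s$ is in the run of an exit $(z,\delta)$ with $\delta<1$ and $d(x,z)<2\delta$. By (9), the probability that some block of this run fails is at most
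$$\min\Big(1,\sum_{v\ge2\delta}\frac1{v\,n_{z,\delta}}\Big)=\min\Big(1,\frac1{\delta\,n_{z,\delta}}\Big).$$
The exit therefore contributes at most $2\min(\delta n_{z,\delta},1)$. By (7), the exits contribute at most $8eR(b)$ in all. Hence $\mathbb E\Delta\le40R(b)$.

*The bound on the number of entries.* For a scale $u\ge1$, let $\chi(u)$ count the pairs $(z,s)$ such that $s\le u$, $z\in Y_s$, $z$ is crowded at scale $s$, and $d(z,b)\le u$. We first show that
$$|\{y:\rho_y\le u\}|\le2\chi(2u).\tag{10}$$

An entry $y\ne z_0$ is crowded at the largest scale $s$ with $y\in Y_s$, because a different point of $Y_{2s}$ lies within $6s$ of it. Call $y$ *young* if this scale is at most $2u$. At most $\chi(2u)$ young entries are within $2u$ of $b$. All other entries lie in $S_{4u}$. If one of them has $\rho_y\le u$, then it has a young neighbour within $u$, and that neighbour is within $2u$ of $b$. Distinct points of $S_{4u}$ have distinct such neighbours. This proves (10).

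It remains to show that $\mathbb E\chi(u)\le32e^{55u}R(b)$. Call a net point *lucky* if the luck coin of its block succeeds. The points of $S_s$ within $8s$ of a given word meet some number $D$ of blocks, each with $k_P\ge D^2$. If one of these blocks is free then $s\ge1$ and $D\le e^{8s}$. So the expected number of lucky points among them is at most
$$\sum_{P\text{ not free}}\frac1{8k_P}+\sum_{P\text{ free}}k_P\le\frac18+e^{24s}1_{s\ge1}\le\frac18e^{27s}.\tag{11}$$

The *children* of a pair $(y,2s)$ are the pairs $(z,s)$ with $z$ lucky and $d(z,y)\le6s$. We count a pair among its own descendants. Coins at different scales are independent. So by (11), the expected number of descendants of $(y,v)$ at scale $s\le v$ is at most $(s/v)^3e^{27v}$.

Give $(y,v)$ *size* 1 if $y$ is crowded, size $(\delta/v)^3$ if $v$ is in the run of an exit $(y,\delta)$, and size 0 otherwise. While $y$ remains isolated its only possible descendant is $y$ itself. So for $v\le u$, the expected number of crowded descendants of $(y,v)$ is at most $2e^{27u}$ times its size.

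Call $(y,v)$, with $v\le u$, a *seed* in either of two cases:

- the data coin of its block succeeds;
- $v=u$, $y$ is lucky, and $d(y,b)\le7u$.

Every pair $(z,s)$ counted by $\chi(u)$ descends from a seed. Indeed, step 3 of Algorithm 1 provides a chain from $z$ through $Y_{2s},\dots,Y_u$, of total length less than $6u$. Take its lowest member whose data coin succeeds, or its top member if there is none.

Being a seed is independent of the coins at smaller scales. So it suffices to bound the expected total size of the seeds, which we divide into four kinds.

1. *Crowded seeds of the first case.* A block contributes at most $k_P\min(1,W_P/\tau_P)\le e^u\min(W_P,\tau_P)$. By (6) the total is at most $4e^uR(b)$.

2. *Isolated seeds of the first case.* By (9), the run of $(z,\delta)$ contributes at most
$$\sum_{2\delta\le v\le u}(\delta/v)^3\min(1,\ v\,n_{z,\delta}\,e^v)\le e^u\min(1,\delta n_{z,\delta}).$$
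Only exits with $\delta<u$ occur, so by (7) the total is at most $4e^{2u}R(b)$.

3. *Seeds of the second case within $7u$ of a word assigned to an isolated $z\in S_u$.* Such a seed is within $8u$ of $z$, so it is $(z,u)$. If it has an exit then $n_{z,\delta}\ge1$, and its size is at most $\delta/u\le\min(1,\delta n_{z,\delta})$. By (7) the total is at most $4e^uR(b)$.

4. *The other seeds of the second case.* Each is within $8u$ of a crowded point that receives a word. By (8) and (11) the total is at most $4e^{28u}R(b)$.

The four kinds sum to at most $16e^{28u}R(b)$. Hence $\mathbb E\chi(u)\le32e^{55u}R(b)$, and (10) completes the proof. ∎

### A.3 Proofs Omitted from §5

We use the following published results.

**(a)** Every real function on the unit vectors is M-convex, and infimal convolution preserves M-convexity [18, Ch. 6].

**(b)** If $\nu$ is M-convex on $\{c\in\mathbb N^Y:|c|=N\}$, then $\sum_ce^{-\beta\nu(c)}w^c/c!$ is a Lorentzian polynomial. Lorentzian polynomials are strongly log-concave, and in particular log-concave on the positive orthant. They remain Lorentzian under positive rescaling of the variables and under polarisation [8, §§2–3].

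**(c)** Suppose that a distribution on $N$-element sets has a strongly log-concave generating polynomial. Then its down-up walk, which is reversible and exchanges at most one element per step, has spectral gap at least $1/N$ [1].

**(d)** Let a log-concave distribution be supported on a convex body that is partitioned into measurable sets $A_1,A_2,A_3$. If the cross-ratio distance between $A_1$ and $A_2$ is at least $\sigma$, then $\Pr(A_3)\ge\sigma\Pr(A_1)\Pr(A_2)$ [16]. In a simplex, the cross-ratio distance is
$$\sigma(w,w')=\max_y\frac{w_y}{w'_y}\cdot\max_y\frac{w'_y}{w_y}-1.$$

**(e)** A lazy reversible chain with stationary distribution $\pi$ and conductance $\Phi$ has relative pointwise error at most $(1-\Phi^2/2)^j/\min\pi$ after $j$ steps [21].

**Proof of Lem. 5.** Assume $|Y|\ge2$ and write $\pi=\pi_b$. The function $c\mapsto T(b,c)$ is the infimal convolution of the $N$ functions $e_y\mapsto d(b_i,y)$. By (a) it is M-convex.

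Let $w$ range over the probability simplex on $Y$, and give $(c,w)$ a density proportional to $e^{-\beta T(b,c)}w^c/c!$. The integral of $w^c/c!$ over the simplex does not depend on $c$, so $c$ has distribution $\pi$. By (b), the density of $w$ is log-concave. Let $\mu_w$ be the distribution of $c$ given $w$.

Fix a set $A$ of bags with $\pi(A)\le1/2$. Put $\alpha(w)=\mu_w(A)$ and $I=\mathbb E[\alpha(1-\alpha)]$. Let $A_1=\{\alpha\ge2/3\}$ and $A_2=\{\alpha\le1/3\}$, and let $A_3$ be the rest of the simplex. Since $\mu_w\le(1+\sigma(w,w'))^N\mu_{w'}$, the cross-ratio distance between $A_1$ and $A_2$ is at least $1/(2N)$. We also have
$$\Pr(A_3)\le\tfrac92I,\qquad\pi(A)\le\Pr(A_1)+3I,\qquad1-\pi(A)\le\Pr(A_2)+3I.$$
If $I\le\pi(A)/6$, then $\Pr(A_1)\ge\pi(A)/2$ and $\Pr(A_2)\ge1/4$, and (d) gives $I\ge\pi(A)/(72N)$. This bound therefore holds in every case.

Write $c\sim c'$ when two bags differ in one word. Polarisation lifts $\mu_w$ to a distribution on $N$-element sets of labelled copies of the words. By (b) and (c), the stationary flow of its down-up walk out of $A$ is at least $\alpha(1-\alpha)/N$. That flow passes only between bags $c\sim c'$, and each such pair carries at most $\min(\mu_w(c),\mu_w(c'))$. Averaging over $w$ gives
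$$\sum_{c\in A,\ c'\notin A,\ c\sim c'}\min(\pi(c),\pi(c'))\ge\frac IN\ge\frac{\pi(A)}{72N^2}.$$

In our chain, the flow from $c$ to a neighbour $c'$ is $\min(\pi(c),\pi(c'))/(2|Y|^2)$. Its conductance is therefore at least $1/(144N^2|Y|^2)$. Since $\min\pi\ge|S|^{-N}e^{-\beta Nd_{\max}}$, result (e) gives the lemma. ∎
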